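# On the hardness of training overparameterized sigmoid networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that training sigmoid networks with small squared error remains NP-hard when the learner may use polynomially more nodes than the data require. Our data sets lie in $R^d$, have coordinates with polynomially many bits, and can be fitted almost exactly by one hidden layer of $d$ nodes. For every constant $C$, it is NP-hard to do noticeably better than a constant function in either of the following settings.

- The learner uses one hidden layer of $d^C$ nodes with arbitrary real weights. This reduction is randomized.
- The learner uses any constant number of layers, $d^C$ nodes, and weights at most $2^{Cd}$, while weights at most $2^d$ suffice for the fit. This reduction is deterministic.

The results hold for the logistic function, tanh, arctan, erf, softplus, SiLU and GELU.

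## 1 Introduction

A *data set* is a list of points $(X_i,Y_i)$, $i=1,\dots,M$, with rational inputs $X_i\in R^d$ and rational labels $Y_i\in[0,1]$. The *error* of a function $f$ is

$$\|E_f\|=\Big(\frac1M\sum_{i=1}^M (f(X_i)-Y_i)^2\Big)^{1/2}.$$

Its *relative error* in a class of networks is $\|E_f\|$ minus the infimum of the error over the class. Vu [20] calls $\epsilon$ a *threshold* of the class if achieving relative error below $\epsilon$ is NP-hard. For $n$ sigmoid nodes he obtained a threshold of order $n^{-5/2}d^{-1/2}$, and he conjectured that the dependence on $d$ can be removed.

**Question 1.** *How large are the thresholds of sigmoid networks?*

A threshold only limits algorithms that stay within the given class. A person who wants to fit the data is free to take a wider or deeper network, and usually does. So the following question matters more.

**Question 2.** *Suppose a small network fits the data. Can a polynomial algorithm find a polynomially larger sigmoid network with small error?*

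We consider three classes with activation $\phi$. Here $\sigma(t)=1/(1+e^{-t})$ is the logistic function.

- $\mathcal G_n=\{f\mid f(x)=c_0+\sum_{i=1}^n c_i\phi(a_i\cdot x-\theta_i)\}$, with arbitrary real parameters.
- $\mathcal G_n^*=\{\sigma\circ f\mid f\in\mathcal G_n\}$.
- $\mathcal D(\Delta,n,B)$, the networks with at most $\Delta$ hidden layers, at most $n$ hidden nodes, a linear output, and all weights and biases at most $B$ in absolute value. A node may read the inputs and all earlier layers.

We call the seven activations listed in the abstract *standard*.

**Main Theorem.** *Fix a standard activation, positive integers $C,\Delta,n$, and $0<\epsilon<1/4$. It is NP-hard to distinguish the two cases in each statement below. The reduction is deterministic in (ii) and randomized in (i) and (iii).*

*(i) The infimum of the error over $\mathcal G_d$ is $0$, or every network in $\mathcal G_{d^C}$ has error at least $1/2-\epsilon$. The same holds for $\mathcal G^*_d$ and $\mathcal G^*_{d^C}$, with $8^{-1/2}$ in place of $1/2$.*

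*(ii) Some network in $\mathcal D(1,d,2^d)$ has error at most $2^{-d/4}$, or every network in $\mathcal D(\Delta,d^C,2^{Cd})$ has error at least $1/2-d^{-C}$.*

*(iii) For $\phi=\sigma$: a single node $\sigma(a\cdot x-\theta)$ has error at most $\epsilon$, or every network in $\mathcal G_n$ has error at least $1/2-\epsilon$.*

The constant function $1/2$ always has error at most $1/2$. On our data sets for $\mathcal G^*$ its error is close to $8^{-1/2}$. Thus (i) and (ii) answer Question 2 negatively for these classes, even if "small" only means noticeably better than a constant. Part (iii) answers Question 1 for logistic nodes: under randomized reductions, the supremum of the thresholds is $1/2$ for every $n$.

The proof starts from a hypergraph and produces random vectors. If the hypergraph is 2-colorable, these vectors lie on a few hyperplanes. If it is not, they almost always avoid any given hyperplane. Near each vector we place two very close points with labels $0$ and $1$. In the first case a few nodes separate all these pairs. In the second case a step node almost never separates a pair.

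The difficulty is that sigmoid nodes can cooperate. Large weights of opposite signs can cancel and leave a steep function at a place where no single node is steep. For one hidden layer we control this by an exact difference equation whose coefficients do not involve the output weights. For deep networks we show that each random vector lowers the degree of the dominant Taylor term of every node.

Section 2 reviews earlier work, and Section 3 constructs the vectors. Section 4 proves (i) and (iii), and Section 5 proves (ii). Section 6 discusses the restrictions.

About $M$ weights suffice to memorize $M$ distinct points. The following consequence of (ii), also proved in Section 5, shows that hardness persists almost up to that size.

**Corollary.** *With the same fixed parameters, it is NP-hard under randomized reductions to distinguish the following cases. Either a network in $\mathcal D(1,d,2^d)$ with at most $M^\epsilon$ weights has error at most $2^{-d/4}$, or every network with at most $\Delta$ hidden layers and at most $M^{1-\epsilon}$ nonzero weights, each at most $2^{Cd}$ in absolute value, has error at least $1/2-\epsilon$.*

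**Notation.** We write $|x|$ for the Euclidean norm, and $B(x,r)$ for the open *complex* ball with center $x$ and radius $r$. The function $\mathrm{step}(t)$ is $1$ for $t>0$ and $0$ otherwise. Biases count as weights. Instances are assumed to be large compared with all fixed constants.

## 2 Previous work

Blum and Rivest [7] proved that exact fitting with three step nodes is NP-hard. Jones [13] treated two sigmoid nodes in the maximum norm, Vu [20] treated the mean squared error, and Šíma [19] treated a single logistic node. Bartlett and Ben-David [4] obtained dimension-free thresholds, inverse polynomial in $n$, for hidden step nodes. In these results the learner has the prescribed size.

Khot and Saket [15] and Ghoshal and Saket [10] proved that it is hard to beat random guessing with any function of a *constant* number of halfspaces. The analogous result for polynomial thresholds of constant degree is in [5]. By approximating each sigmoid with a staircase, one can deduce (iii) from [10] when the output weights are bounded or positive. This argument does not apply to large weights of both signs.

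For larger hypotheses, Alekhnovich et al. [1] allow polynomial size when the hypothesis is a union of halfspaces. Hirahara [12] allows general programs, with a subpolynomial gap in size. Under cryptographic assumptions, learning networks is hard for all efficient hypotheses [8, 17], but there are obstacles to basing such statements on NP-hardness [3]. We know of no earlier NP-hardness result for sigmoid networks that combines polynomial overparameterization with either unrestricted weights or arbitrary constant depth.

Two of our ideas are borrowed. The first is to exploit a gap in rank by guessing one small inner product with the witness, as in the witness encryption scheme of Hair and Sahai [11]. We prove the version we need in Section 3. The second is the classical fact that a product of difference operators annihilates a sum of ridge functions; see [9].

## 3 NP-hard problems about hyperplanes

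**Definition.** *A random vector $b$ in the unit ball of $R^m$ is $(\kappa,\delta)$-evasive if $\Pr(|a\cdot b-\theta|<\kappa)\le\delta$ for every unit vector $a$ and every real $\theta$.*

**Lemma 3.1.** *Suppose that $|b|\le1$, that $Zb$ always has integer coordinates, and that every affine hyperplane has probability at most $\delta$. Then $b$ is $(\kappa,\delta)$-evasive for $\kappa=(2Z\sqrt m)^{-m}$.*

*Proof.* Otherwise some slab $|a\cdot x-\theta|<\kappa$ contains affinely independent values $b_0,\dots,b_m$. The integer matrix $P$ with rows $Z(b_i-b_0)$ has $|\det P|\ge1$. Its singular values are at most $2Z\sqrt m$, and $|Pa|<2\kappa Z\sqrt m$. Hence $|\det P|<1$, a contradiction. Q.E.D.

Deciding whether a 3-uniform hypergraph has a 2-coloring with no monochromatic edge is NP-complete [18].

**Theorem 3.2.** *Fix positive integers $T,A$. A deterministic polynomial algorithm maps a 3-uniform hypergraph $H$ to a dimension $m$, a vector $v$, and multisets $\mathcal B_1,\dots,\mathcal B_T$ of vectors. All these vectors are rational and lie in the unit ball of $R^m$. With $\kappa=2^{-m^5}$, the following hold.*

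*(a) If $H$ is 2-colorable, there are $k\le m$ vectors $u_s$ such that $|u_s|\le1/\kappa$, $u_s\cdot v=1$, and $u_s\cdot b$ is an integer for every $b\in\bigcup_t\mathcal B_t$. For each $(b_1,\dots,b_T)\in\prod_t\mathcal B_t$, exactly one $u_s$ is orthogonal to all of $b_1,\dots,b_T$.*

*(b) If $H$ is not 2-colorable, a uniform element of each $\mathcal B_t$ is $(\kappa,m^{-A})$-evasive.*

*Proof.* Let $H$ have $\nu$ vertices. Consider the quadratic forms

$$z_i^2-z_1^2\quad(2\le i\le\nu),\qquad z_iz_j+z_jz_l+z_iz_l+z_1^2\quad(\{i,j,l\}\text{ an edge}).$$

Their nonzero common complex zeros are exactly the nonzero multiples of the proper colorings $\chi\in\{\pm1\}^\nu$.

Put $g=(A+1)(2T+1)$. Let $V$ be the space of real forms of degree $g+1$ in $z$, with monomial coordinates. For a linear form $\lambda$, let $\Gamma(\lambda)$ be the following list of elements of $V$: the products of the quadratic forms above with all monomials of degree $g-1$, and the products of $\lambda$ with all monomials of degree $g$.

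**Claim 1.** *Suppose $H$ is not 2-colorable, and let $L\ne0$ be a linear functional on $V$. The set $U$ of linear forms $\lambda$ for which $L$ vanishes on $\Gamma(\lambda)$ is empty or a subspace of codimension greater than $g$.*

If $U$ is nonempty, it is a subspace. Suppose its common zero set $K$ has dimension $e\le g$. A form in $V$ that vanishes on $K$ lies in the ideal generated by $U$. So $L(P)$ depends only on the restriction of $P$ to $K$.

We use Macaulay's theorem: quadratic forms in $e$ variables with no nonzero common complex zero generate all forms of degree greater than $e$. (Indeed, $e$ generic combinations of them form a regular sequence, whose quotient has Hilbert series $(1+t)^e$.) Apply this to our quadratic forms restricted to $K$. Since $L$ vanishes on their multiples, $L=0$. This proves the claim.

Choose a prime $p$ between $\nu^{g+3}$ and $2\nu^{g+3}$.

**Claim 2.** *One can construct in polynomial time a multiset $\mathcal R\subset\{0,\dots,p-1\}^\nu$ such that each real affine subspace of codimension at least $g$ contains at most a fraction $2p^{-g}$ of $\mathcal R$.*

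We use the powering construction of [2]. For each pair $x,y$ in the field with $p^{2g+1}$ elements, include the vector with coordinates $r_i=\mathrm{Tr}(xy^{i-1})$.

Rank cannot increase on reduction modulo $p$. Hence the integer points of the subspace satisfy $g$ affine equations modulo $p$ with independent linear parts. At $r$ these linear parts equal $\mathrm{Tr}(xP_j(y))$, where $P_1,\dots,P_g$ are independent polynomials over $\mathbb F_p$ of degree less than $\nu$.

The fraction of $y$ that are roots of some nontrivial $\mathbb F_p$-combination of the $P_j$ is at most $\nu p^g/p^{2g+1}\le p^{-g}$. For every other $y$, the $g$ traces are uniform on $\mathbb F_p^g$ as $x$ varies. This proves the claim.

We now construct the vectors. Let $R^m$ be the direct sum of $k=(2\nu p+1)^T$ copies of $V$, called *blocks*, indexed by $s\in\{-\nu p,\dots,\nu p\}^T$. Then $m\le p^{2T+1}$, so $p^{-g}\le m^{-A-1}$. Put $Z=2^{m^3}$, and let $v$ equal $z_1^{g+1}/Z$ in every block.

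The multiset $\mathcal B_t$ has one vector $b$ for each $r\in\mathcal R$ and each $\xi\in\{2,\dots,m^{A+3}+1\}$. To form it, take the list $\Gamma(r\cdot z-s_tz_1)$ in block $s$. Number the members of all $k$ lists consecutively from $1$; there are at most $m^2$ of them. Multiply the $j$th member by $\xi^j/Z$ and add the results, each in its own block. Since $|Zb|\le2^{O(m^2\log m)}$, we have $|b|\le1$.

For (a), take a proper coloring $\chi$ with $\chi_1=1$. Let $u_s$ evaluate block $s$ at $\chi$ and multiply by $Z$. Then $|u_s|\le Z\sqrt m\le1/\kappa$, $u_s\cdot v=1$, and

$$u_s\cdot b=(r\cdot\chi-s_t)\sum_j\pm\xi^j .$$

The sum runs over distinct exponents and $\xi\ge2$, so it is a nonzero integer. Thus $u_s\cdot b=0$ exactly when $s_t=r\cdot\chi$. The $T$ vectors therefore determine exactly one $s$.

For (b), let $a\ne0$ and choose a block on which $a$ is nonzero. By the two claims, $a$ is orthogonal to the whole list of that block for at most a fraction $2p^{-g}$ of the $r$. For every other $r$, the quantity $a\cdot b-\theta$ is a nonconstant polynomial in $\xi$ of degree at most $m^2$. So every hyperplane has probability at most $3m^{-A-1}\le m^{-A}$, and Lemma 3.1 applies. Q.E.D.

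For part (iii) only, we also use a theorem of Bhattiprolu, Guruswami, Lee and Ren.

**Theorem 3.3** ([6, Theorem 1.1]). *Fix $\Lambda>1$. Given a rational subspace $K\subset R^\nu$ and an integer $w$, it is NP-hard under randomized reductions to distinguish the following cases: $K$ contains a nonzero $0$–$1$ vector with at most $w$ ones, or every nonzero vector of $K$ has at least $\Lambda w$ nonzero coordinates.*

In (i) and (ii) we construct the data in $R^m$ and append zeros to reach dimension $d=m^6$. Restricting a network to the first $m$ coordinates increases neither its size nor its weights, so we work in $R^m$.

For every standard activation, some affine function $\tilde\phi(t)$ of $\phi(t)$ and $\phi(t+1)$ satisfies

$$|\tilde\phi(t)-\mathrm{step}(t)|=O(1/|t|).\tag{1}$$

For softplus, SiLU and GELU, take $\phi(t+1)-\phi(t)$. For the others, rescale $\phi$. This lets us replace a step node by two $\phi$-nodes.

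## 4 Proof for $\mathcal G_n$ and $\mathcal G_n^*$

**Definition.** *An activation is tame if there is a polynomial $q$ such that the sets $\{f>0\}$, $f\in\mathcal G_n$, have VC dimension at most $q(nd)$, and each of them meets each line in at most $2^{q(n)}$ intervals.*

The standard activations are Pfaffian functions on $R$, and all such functions are tame. The bound on the VC dimension is due to Karpinski and Macintyre [14]. The bound on intervals follows from Khovanskii's theorem [16], by which a nonconstant network in one variable has at most $2^{O(n^2)}$ zeros. The lower bounds in this section use no other property of $\phi$.

The next lemma says that a typical short segment offers a sum of ridge functions two options. The sum is large on almost all of the segment, or it changes little at the start of the segment.

**Lemma 4.1.** *Let $W,Q$ be positive integers and let $0<\tau,\kappa\le1/2$. Put*

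$$N=\lceil Q(4W/\tau)^{W+2}\rceil,\qquad \omega=\frac{\tau}{4(2N)^W},$$

*and let $\eta$ be the largest power of $2$ not exceeding $\tau^2\omega\kappa/(60QN^2)$. Let*

$$F(s,t)=\sum_{i=1}^W G_i(s+\lambda_it),\qquad|\lambda_i|\le1/\kappa,$$

*where the $G_i$ are arbitrary real functions. Suppose every set $\{F>\theta\}$ meets every horizontal or vertical line in at most $Q$ intervals. Then, for all but a fraction $\tau$ of the $s\in[1,2)\cap\eta\mathbb Z$, one of the following holds.*

*(A) $|F(s,j\eta)|\ge1/\tau$ for all but $\tau N$ of the indices $j\in\{0,\dots,N\}$.*

*(B) $|F(s,\eta)-F(s,0)|\le\tau$.*

*Proof.* For each $0\le j\le N$ and each multiple $\theta$ of $\omega$ with $|\theta|\le1/\tau+\omega$, mark the boundary points of $\{s: F(s,j\eta)>\theta\}$. Discard the grid points within distance $N\eta/\kappa$ of a mark. Their number is at most

$$(N+1)\Big(\frac2{\tau\omega}+3\Big)\,2Q\,\Big(\frac{2N}\kappa+1\Big)\le\frac{60QN^2}{\tau\omega\kappa}\le\frac\tau\eta .$$

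Fix a remaining $s$. Call $j$ *moderate* if $-1/\tau<F(s,j\eta)\le1/\tau$. For moderate $j$ we have

$$|F(s',j\eta)-F(s,j\eta)|\le\omega\qquad\text{whenever }|s'-s|\le N\eta/\kappa.\tag{2}$$

Suppose (A) fails, so that more than $\tau N$ indices are moderate. They form at most $2Q$ runs of consecutive integers. The largest $2QW$ of them therefore include $W$ consecutive indices $j_0,j_0-1,\dots,j_0-W+1$. At least $\tau N/2$ moderate indices are at most $j_0$.

Consider the commuting shifts $U:(s,t)\mapsto(s,t-\eta)$ and $S_i:(s,t)\mapsto(s-\lambda_i\eta,t)$, acting on functions. The operator $U-S_i$ annihilates the $i$th term of $F$, so $\prod_i(U-S_i)F=0$. Newton's interpolation formula for the polynomial $U^l$ now gives

$$U^lF=\sum_{a=0}^{W-1}h_{l-a}(S_1,\dots,S_{a+1})\prod_{i=1}^a(U-S_i)\,F.\tag{3}$$

Here $h_{l-a}$ is the sum of all $\binom la$ monomials of degree $l-a$, and is zero if $l<a$.

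For $0\le j\le j_0$, evaluate (3) at $(s,j_0\eta)$ with $l=j_0-j$. It expresses $F(s,j\eta)$ as a signed sum of at most $(2N)^W$ values $F(s',j'\eta)$. In each of them, $j'$ is one of our $W$ consecutive indices and $|s'-s|\le N\eta/\kappa$.

By (2), replacing every $s'$ with $s$ changes the sum by at most $\tau/4$. The resulting sum is

$$P(j)=\sum_{a=0}^{W-1}\binom{j_0-j}{a}\big((U-1)^aF\big)(s,j_0\eta).$$

This is a polynomial in $j$ of degree less than $W$, and $|F(s,j\eta)-P(j)|\le\tau/4$ for $0\le j\le j_0$.

In particular, $|P|\le2/\tau$ at $\tau N/2$ or more integers in $[0,N]$. Choose $W$ of them at mutual distances at least $\tau N/(4W)$. Differentiating Lagrange's formula gives

$$\max_{[0,1]}|P'|\le\frac{2W^2}{\tau N}\Big(\frac{4W}\tau\Big)^{W-1}\le\frac\tau2 .$$

Hence (B) holds. Q.E.D.

**Proof of (i).** We may assume that $\epsilon$ is rational. Put $W=d^C$, $Q=\lceil2^{q(W)}\rceil$ and $\tau=\epsilon/20$. Apply Theorem 3.2 with $T=1$ and $A=6C+1$, and take $N,\eta$ from Lemma 4.1. Both $\log N$ and $\log(1/\eta)$ are polynomial in $d$. Let $\alpha=\epsilon$ for $\mathcal G$ and $\alpha=1/2$ for $\mathcal G^*$.

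Draw a data point as follows. Choose $b\in\mathcal B_1$ and $s\in[1,2)\cap\eta\mathbb Z$ uniformly. With probability $1-\alpha$, choose $j$ uniformly in $\{0,1\}$ and put $Y=j$. Otherwise choose $j$ uniformly in $\{2,\dots,N\}$ and put $Y=1/2$. In both cases the input is

$$X=sb+j\eta v.$$

Suppose $H$ is 2-colorable. For each vector $u$ from Theorem 3.2(a), put $z_u=u\cdot X/\eta$. For exactly one $u$ we have $z_u=j$. For the others, $|z_u|\ge1/\eta-N\ge3$. Therefore

$$Y=\frac12+\sum_u\Big(-\frac12\,\mathrm{step}\big(z_u+\tfrac12\big)+\mathrm{step}\big(z_u-\tfrac12\big)-\frac12\,\mathrm{step}\big(z_u-\tfrac32\big)\Big).$$

No argument of a step vanishes, and $6k\le d$. By (1), networks in $\mathcal G_d$ approximate this function arbitrarily well on the data. For $\mathcal G_d^*$, subtract $1/2$, multiply by a large number, and apply $\sigma$. In both classes the infimum of the error is $0$.

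Now suppose $H$ is not 2-colorable. Fix $h\in\mathcal G_W$, and let $f=h$ or $f=\sigma\circ h$, according to the class. We bound the truncated loss

$$\ell=\min\{(f(X)-Y)^2,\ 1/\alpha\}.$$

With probability at least $1-Wm^{-A}\ge1-\tau$, every node satisfies $|a_i\cdot b|\ge\kappa|a_i|$. Then Lemma 4.1 applies to $F(s,t)=h(sb+tv)$, with $\lambda_i=(a_i\cdot v)/(a_i\cdot b)$. For a constant node we take $\lambda_i=0$.

Condition on $b$ and $s$.

- In case (B), the values of $f$ at $j=0$ and $j=1$ differ by at most $\tau$. These two points contribute at least $(1-\alpha)(1-\tau)^2/4$ to the expected loss.
- In case (A), $|h|\ge1/\tau$ for at least a fraction $1-2\tau$ of the indices $j\ge2$. These contribute at least $1-2\tau$ if $f=h$, and at least $(1-2\tau)^3/8$ if $f=\sigma\circ h$.

Each contribution is at least $(1-\alpha)/4-\tau$. Allowing for the exceptional $b$ and $s$, we obtain

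$$\mathbb E\,\ell\ge(1-\alpha)/4-2\tau.\tag{4}$$

It remains to pass to a finite sample. For each of the three labels, a set $\{\ell>\theta\}$ is a union of at most two sets $\{h'>0\}$ with $h'\in\mathcal G_W$. These sets therefore have polynomial VC dimension, and $\mathbb E\ell=\int_0^{1/\alpha}\Pr(\ell>\theta)\,d\theta$.

By the Vapnik–Chervonenkis theorem, a sample of polynomial size estimates $\mathbb E\ell$ to within $\tau$ for all $h$ at once, with probability at least $0.99$. Take this sample as the data set. Every network then has $\|E_f\|^2\ge(1-\alpha)/4-3\tau$, which gives both bounds in (i). Q.E.D.

**Proof of (iii).** Take an instance of Theorem 3.3. Write $K=\{(u\cdot y_1,\dots,u\cdot y_\nu):u\in R^d\}$, where $d=\dim K$ and the $y_i$ are integer vectors. Let the $\xi_i$ be independent, each equal to $0$ with probability $1-\epsilon^2/(4w)$ and otherwise uniform in $\{1,\dots,J\}$. Put

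$$b=Z^{-1}\sum_i\xi_iy_i,\qquad v=Z^{-1}\sum_iy_i,$$

where the integer $Z$ makes both norms at most $1$.

In the second case of Theorem 3.3, every hyperplane has probability at most $\exp(-\Lambda\epsilon^2/4)+1/J$. Choose the constants $\Lambda,J$ to make this at most $\tau/n$, and take $\kappa$ from Lemma 3.1. Draw the data as before, with $W=n$ and $\alpha=\epsilon$, but give every point with $j\ge1$ the label $1$. For a linear output, this change affects neither (4) nor the sampling argument.

In the first case, let $u$ represent the $0$–$1$ vector. Then $u\cdot b=0$ with probability at least $1-\epsilon^2/4$. Whenever this happens, $\mathrm{step}(Zu\cdot X-\eta/2)=Y$ and the argument is nonzero. With high probability this covers a fraction $1-\epsilon^2/2$ of a large enough sample. A sufficiently steep logistic node then has error at most $\epsilon$. Q.E.D.

## 5 Proof for $\mathcal D(\Delta,n,B)$

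**Definition.** *An activation is regular if, for some $c,q>0$, it extends holomorphically to*

$$\Omega=\{z:|\mathrm{Im}\,z|<c(1+|\mathrm{Re}\,z|)\}$$

*and satisfies $|\phi(z)|\le(2+|z|)^q$ there.*

The standard activations are regular with $c=1/2$. Indeed, $\sigma(z)$, $\tanh z$, $1/(1+z^2)$, $e^{-z^2}$ and $e^{-z^2/2}$ are bounded on this star-shaped region. The remaining activations are obtained from them by integration and multiplication by $z$. The lower bound in this section uses only regularity.

Let $h$ be holomorphic on $B(x,r)$. Write $h(x+z)=\sum_jh_j(z)$, with $h_j$ homogeneous of degree $j$. Let $\|h_j\|$ be the maximum of $|h_j|$ on the closed complex unit ball. Cauchy's estimate gives $r^j\|h_j\|\le\sup_{B(x,r)}|h|$. We say that $h$ has *order $l$* on $B(x,r)$ if

$$r^j\|h_j\|\le\max\{1,\ r^l\|h_l\|\}\qquad\text{for all }j\ge l.$$

If $h$ has order $0$ and $\rho\le1/2$, summing the series gives

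$$|h(z)-h(x)|\le2\rho\max\{1,|h(x)|\}\qquad\text{on }B(x,\rho r).\tag{5}$$

**Lemma 5.1.** *Let $b$ be $(\kappa,\delta)$-evasive with $\kappa\le1$, and let $1\le l\le D$. Put $\beta=\kappa/2^{D+4}$ and $\gamma=\beta^3$. If $h$ has order $l$ on $B(x,r)$, then with probability at least $1-\delta$ it has order $l-1$ on $B(x+\beta rb,\gamma r)$.*

*Proof.* We may take $x=0$ and $r=1$. Put $\mu=\max\{1,\|h_l\|\}$ and $y=\beta b$, and expand $h(y+z)=\sum_jg_j(z)$.

For $j\ge l$, the term $g_j$ comes entirely from $\sum_{i\ge l}h_i(y+z)$. This function is bounded by $\mu$ for $|z|\le1/4$. Hence

$$\gamma^j\|g_j\|\le(4\gamma)^l\mu\qquad(j\ge l).\tag{6}$$

If $\mu=1$, we are done.

Otherwise choose a unit vector $z_0$ with $|h_l(z_0)|=\mu$. We have

$$g_{l-1}(z_0)=h_{l-1}(z_0)+\beta\,\nabla h_l(z_0)\cdot b+E,$$

where $E$ comes from $\sum_{i>l}h_i(y+z)$. That function is bounded by $2\mu(2\beta)^{l+1}$ for $|z|\le\beta$. Cauchy's estimate gives

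$$|E|\le2^{l+2}\beta^2\mu\le\beta\kappa\mu/4.$$

By Euler's identity, $|\nabla h_l(z_0)|\ge\mu$. So the real or the imaginary part of this gradient has norm at least $\mu/2$. Apply evasiveness to that part. With probability at least $1-\delta$, the sum of the first two terms has modulus at least $\beta\kappa\mu/2$. In that event,

$$\gamma^{l-1}\|g_{l-1}\|\ge\gamma^{l-1}\beta\kappa\mu/4\ge(4\gamma)^l\mu .$$

Together with (6), this proves the lemma. Q.E.D.

**Proof of (ii).** We call the affine function computed at a node its *input*, and we regard the linear output as layer $\Delta+1$.

Evaluate a network in $\mathcal D(\Delta,d^C,2^{Cd})$ at a point of $B(0,1)$. Suppose that the inputs of all nodes before some layer lie in $\Omega$. By induction on the layers, the inputs of that layer have modulus at most $2^{C'd}$. Here the integer $C'$ depends only on $C$, $\Delta$ and $\phi$. Put

$$D=20(\Delta+1)C',\qquad T=(\Delta+1)D,\qquad A=6(2C+1),$$

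and apply Theorem 3.2. Take $\beta,\gamma$ from Lemma 5.1, and let $\rho=2^{-\lfloor d/(10\Delta+10)\rfloor}$. Since $d=m^6$ is large,

$$2^{C'd}\rho^D\le1,\qquad\gamma^D\ge\rho.\tag{7}$$

For each $(b_1,\dots,b_T)\in\prod_t\mathcal B_t$, we construct nested balls, starting with $x=0$ and $r=1$. There are $\Delta+1$ rounds, each consisting of three steps.

1. Replace $r$ by $\rho r$.
2. Repeat $D$ times, using the next unused $b_t$: replace $x$ by $x+\beta rb_t$, and then $r$ by $\gamma r$.
3. Replace $r$ by $\rho r$.

Let $x$ be the final center and let $\eta$ be half the final radius. By (7), $\eta\ge2^{-0.3d-1}$. The data set contains the two points

$$(x,0)\qquad\text{and}\qquad(x+\eta v,1)$$

for every tuple. Since $T$ is constant, it has polynomial size.

Suppose $H$ is 2-colorable. We have $x=\sum_t\zeta_tb_t$, where $\zeta_{t+1}\le\gamma\zeta_t$ and $\zeta_T\ge8\eta$. Exactly one of the vectors $u$ is orthogonal to every $b_t$. For any other $u$, the numbers $u\cdot b_t$ are integers bounded by $1/\kappa$, not all zero. The first nonzero term dominates, so $|u\cdot x|\ge\zeta_T/2\ge4\eta$.

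With $z_u=u\cdot X/\eta$, every data point therefore satisfies

$$Y=\sum_u\Big(\mathrm{step}\big(z_u-\tfrac12\big)-\mathrm{step}\big(z_u-\tfrac32\big)\Big),$$

and every argument has absolute value at least $1/2$. Replace $\mathrm{step}(t)$ by $\tilde\phi(2^{d/2}t)$. The resulting network has at most $4k\le d$ nodes and weights $O(2^{d/2}/(\kappa\eta))\le2^d$. By (1), its error is $O(k2^{-d/2})\le2^{-d/4}$.

Now suppose $H$ is not 2-colorable. Fix $f\in\mathcal D(\Delta,d^C,2^{Cd})$, and choose the tuple uniformly.

**Claim 3.** *With probability at least $1-(d^C+1)Dm^{-A}$, the following holds for every $i\le\Delta+1$. After step 2 of round $i$, the inputs of layer $i$ extend holomorphically to the current ball and have order $0$ there.*

We argue by induction on the rounds. At the start of round $i$, the inputs of layer $i$ are holomorphic on the current ball and bounded by $2^{C'd}$. For $i=1$ this is clear. After step 1 they have order $D$, by Cauchy's estimate and (7).

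Each $b_t$ is independent of the ball constructed before it. So $D$ applications of Lemma 5.1 bring the order down to $0$, except with probability $Dm^{-A}$ for each node.

After step 3, each such input $h$ satisfies (5). Since $h$ is real at the center and $\rho$ is small, $h$ maps the ball into $\Omega$. Thus $\phi\circ h$ is holomorphic there. The same is true for earlier layers, because the balls are nested. This is what the next round requires, and a union bound over the nodes proves the claim.

Let $\bar f$ be $f$ truncated to $[0,1]$. Truncation cannot increase the error. In the event of Claim 3, inequality (5) gives

$$|f(x+\eta v)-f(x)|\le2\rho\max\{1,|f(x)|\}.$$

If $|f(x)|\ge2$, the two truncated values are equal. Otherwise they differ by at most $4\rho$. In either case their mean squared error is at least $(1-4\rho)^2/4$. Since $m^{-A}=d^{-2C-1}$,

$$\|E_f\|\ge\|E_{\bar f}\|\ge\tfrac12\big(1-2Dd^{-C-1}\big)(1-4\rho)\ge\tfrac12-d^{-C}.\tag{8}$$

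This completes the proof of the Main Theorem. Q.E.D.

**Proof of the Corollary.** Put $M=d^{\lceil3/\epsilon\rceil}$, and increase $C$ if necessary so that $M\le d^C$. Draw $M$ independent points from the data set of (ii). In the colorable case, the network above approximates every label to within $2^{-d/4}$. It has at most $d^3\le M^\epsilon$ weights.

In the other case, consider a network with at most $M^{1-\epsilon}$ nonzero weights, and delete its unused nodes. The standard activations are Lipschitz. So for a suitable constant $C''$, rounding the weights toward zero to multiples of $2^{-C''d}$ changes the outputs on the data by at most $2^{-d}$.

There are $\exp(O(dM^{1-\epsilon}))=\exp(o(M))$ rounded networks, and (8) applies to the truncation of each. Hoeffding's inequality and a union bound show that, with high probability, all of them have sample error at least $1/2-\epsilon/2$. Q.E.D.

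## 6 Remarks and open problems

- The weight bound in (ii) is a real restriction, since a polynomial algorithm can print longer weights. We were not able to remove it. With longer weights the Taylor degree $D$ is no longer constant, and the size of our reduction is exponential in $D$. Does (i) extend to two or more hidden layers?

- Our inputs have polynomially many bits, and points with different labels can be exponentially close. The theorems make no claim about Boolean inputs or well-separated data.

- The proof for $\mathcal G_n^*$ uses the label $1/2$ to penalize a saturated output node. It does not give hardness of binary classification by the sign of a sigmoid network with unrestricted weights.

- In (i), the network that fits the data grows with $d$. Vu's data sets in [20] are fitted by two step nodes. It would be interesting to know whether (i), with unrestricted weights, holds for such data.
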